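# Adding Every Violated Disjunctive Cut Does Not Ensure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cutting-plane algorithm that adds, in each round, *every* disjunctive cut violated by the current optimum. We show that it can converge to a wrong value on a bounded mixed 0-1 linear program, although each relaxation has a unique optimum and two rounds of the corresponding closure solve the problem. This happens with two binary variables when all two-term disjunctions are used, and with any number $n\ge2$ of binary variables when all disjunctions on $n-1$ of them are used. It also happens with $2t+1$ binary variables when all disjunctions on $t$ of them are used together with all disjunctions having at most $2^{t-2}$ terms. In the other direction, one deepest cut per round gives almost sure convergence on every compact convex mixed-integer program, provided that the objective receives a fresh, slowly vanishing random perturbation in each round.

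**AMS Subject Classification:** 52A41, 90C11

**Key-words:** Integer programming, cutting planes, disjunctive cut, split cut, reverse polar, convergence

## 1 Introduction

Suppose that $c^\top x$ is to be maximized over the set $S$ of points of a polytope $R_0$ whose first $n$ coordinates are 0 or 1. Disjunctive cuts are normally generated in rounds:

(i) find a maximizer $x^k$ of $c^\top x$ over the current relaxation $R_k$;

(ii) for each disjunction $\mathcal D$ in a family $\mathcal F$, consider the convex hull $P_{\mathcal D}(R_k)$ of the points of $R_k$ that satisfy $\mathcal D$;

(iii) select some *cuts*, i.e. inequalities valid for one of these hulls and violated by $x^k$;

(iv) add them to $R_k$ to obtain $R_{k+1}$.

Much work concerns step (iii). Cornuéjols and Lemaréchal [8] describe the available cuts through the reverse polar of Balas [1]. They recommend projecting $x^k$ onto the hull, and taking the deepest cut together with facets through the projection. Methods for computing facet-defining cuts were later given in [5, 6]. Behind this work lies a basic question: if the cuts are good enough, does the bound $c^\top x^k$ tend to the optimal value?

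We examine the most generous form of step (iii). The *exhaustive algorithm* makes no selection: it adds all cuts from all disjunctions of $\mathcal F$. No other rule obtains a smaller $R_{k+1}$ from the same $R_k$, $x^k$ and $\mathcal F$.

Even this algorithm fails. Encode two binary variables as $y_1,y_2\in\{-1,1\}$, and maximize a continuous variable $h$ subject to

$$
-5\le h\le-\max\left\{\left|y_1-\tfrac23y_2\right|,\ \left|y_2-\tfrac23y_1\right|\right\},\qquad |y_1|+|y_2|\le\tfrac53,\qquad y\in[-1,1]^2. \tag{1}
$$

The disjunction on $y_1$ gives $|y_2|\le 2/3$, after which the disjunction on $y_2$ proves infeasibility. However, if all violated split cuts are added in each round, then every relaxation has a unique optimum, located at $y=0$, and the bound tends to $-10/3$.

Our main results show that this behaviour persists with very strong disjunctions. The exhaustive algorithm can converge to a wrong value in each of the following cases:

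– $n=2$, and $\mathcal F$ consists of all two-term disjunctions (Corollary 4.4);

– $n\ge2$, and $\mathcal F$ consists of all disjunctions involving at most $n-1$ binary variables (Theorem 4.3);

– $n=2t+1$, and $\mathcal F$ consists of all disjunctions involving at most $t$ binary variables, together with all disjunctions, however dense, having at most $2^{t-2}$ terms (Theorem 5.2).

The second case is sharp, since enumerating all $n$ variables gives the optimal value in one round. Its examples also defeat the recommendation of [8], with all facets through the projection taken for each complete branching on $n-1$ variables. Our examples are infeasible and have one continuous variable. With a second continuous variable they become feasible, and the fraction of the gap that is ever closed can be made arbitrarily small.

We then show that depth does suffice once step (i) is modified. If the objective receives a fresh, slowly vanishing random perturbation in each round, one sufficiently deep cut per round gives almost sure convergence (Theorem 6.2). This holds for any compact convex $R_0$ and for general integer variables.

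Finite convergence for mixed 0-1 programs is known when the derivation of cuts follows a prescribed hierarchy [12, 2]. See also [4] for objectives involving only integer variables, and [16] for experiments on the tailing off of pure cutting-plane methods. For general integer variables, Owen and Mehrotra [15] observed that generating a cut only at the optimal vertex can fail, and restored convergence by separating all nearly optimal vertices. The examples of [7, 10, 9] are of another kind: there, no finite number of rounds of the split or multi-branch split *closure* reaches the hull, although the split closures converge to it [11]. In our examples the closure needs two rounds and no violated cut is omitted. The failure comes from the requirement that a cut separate the current optimum.

The paper is organized as follows. Section 2 describes the joint effect of all cuts, and §3 gives conditions under which a relaxation reproduces its own shape. These conditions are verified in §4 and §5. Random perturbations are treated in §6, and §7 lists what remains open. Two standard estimates are recalled in an Appendix.

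## 2 Reverse polar and shadow

Let $P$ be a nonempty compact convex set and $\bar x\notin P$. Up to scaling, the normals of the cuts form the reverse polar

$$Q^-=\{d:\ d^\top q\le-1\text{ for all }q\in Q\},\qquad Q:=P-\bar x .$$

The points satisfying all cuts form the set $\bar x+(Q^-)^-$, which is the shadow cast by $P$ from a light placed at $\bar x$; see [1]. We use this description only through the following two facts.

**Lemma 2.1** *Let $P$ be compact and convex, and let $\bar x\notin P$.*

*(i) If $\bar x+\theta(x-\bar x)\in P$ for some $\theta\in(0,1]$, then $x$ satisfies every cut.*

*(ii) If $x$ satisfies every cut, then it satisfies every inequality that is valid for $P$ and tight at $\bar x$.*

*Proof.* (i) An inequality violated by both $\bar x$ and $x$ is violated on the segment joining them.

(ii) Add to the inequality $\delta>0$ times a fixed cut. The result is a cut, so it holds at $x$. Let $\delta\downarrow0$. □

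In §§2–5 the binary variables take the values $\pm1$. They form a vector $y$ in the cube $B:=[-1,1]^n$, whose vertex set is denoted by $V$. Thus $y=0$ means that all the original 0-1 variables equal $1/2$.

A *disjunction* $\mathcal D$ is a finite list of closed convex sets $T_1,\dots,T_N\subset\mathbb R^n$, its *terms*, which cover $V$. The set $P_{\mathcal D}(R)$ is the convex hull of the points of $R$ with $y\in T_1\cup\dots\cup T_N$.

For $J\subset\{1,\dots,n\}$, the *branching* on $J$ is the disjunction with terms $\{y:y_J=v\}$, $v\in\{-1,1\}^J$. We write $P_J(R)$ for its hull, and set

$$U_J:=\{y\in B:\ |y_j|=1\text{ for all }j\in J\}.$$

A disjunction *involves only the variables in $J$* if membership in each term depends on $y_J$ alone. Its terms then cover $U_J$. Whenever the terms of $\mathcal D$ cover $U_J$, we have $P_J(R)\subset P_{\mathcal D}(R)$, so every cut from $\mathcal D$ is a cut from the branching on $J$.

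Besides the exhaustive algorithm, we consider the *facet algorithm*. It adds all the facet-defining inequalities of the hulls $P_{\mathcal D}(R_k)$, $\mathcal D\in\mathcal F$, that are violated by $x^k$. These hulls will be full-dimensional whenever we use it.

**Definition 2.2** *An algorithm* stalls *on a program if every $R_k$ is a rational polytope with a unique optimum, this optimum has $y=0$, and the optimal values decrease strictly to a finite limit larger than the value of the program. An infeasible program has value $-\infty$.* □

## 3 Self-reproducing relaxations

Our programs maximize $h$ over a polytope in the $(y,h)$-space. They are built from the following data, all rational:

– a polytope $D\subset B$ with $0\in D$ and $D\cap V=\emptyset$;

– a collection $\mathcal J$ of index sets, and two polyhedral seminorms $\nu_J,\gamma_J$ on $\mathbb R^n$ for each $J\in\mathcal J$;

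– two summable sequences $(\sigma_k)_{k\ge0}$ and $(\Delta_k)_{k\ge0}$ of positive numbers;

– a concave piecewise linear function $f_0$ with $f_0(0)=0>f_0(y)$ for $y\ne0$;

– a number $\omega$, equal to $1$ for the exhaustive algorithm and to $0$ for the facet algorithm.

Set $H_0:=0$, $H_{k+1}:=H_k-\Delta_k$ and

$$
f_{k+1}(y):=H_k-\max_{J\in\mathcal J}\Big[\sigma_k\nu_J(y)+\Delta_k\max\{1,\omega\gamma_J(y)\}\Big]. \tag{2}
$$

These functions are uniformly bounded on $B$. Choose an integer $M$ such that $f_k>-M$ on $B$ for all $k$, and define

$$
R_k:=\{(y,h):\ y\in D,\ -M\le h\le f_l(y)\text{ for }l=0,\dots,k\}. \tag{3}
$$

We make three assumptions.

**(A1)** If $\nu_J(y)=0$ for all $J\in\mathcal J$, then $y=0$.

**(A2)** For $J\in\mathcal J$, we have $\gamma_J\le1$ on $D\cap U_J$. Moreover, every $y\in B$ with $\gamma_J(y)\le1$ is the mean of a finitely supported random point $Y\in D\cap U_J$ such that $\mathbb E\,\nu_J(Y)=\nu_J(y)$.

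**(A3)** For $J\in\mathcal J$ and $k\ge0$, we have $f_k=H_{k+1}-\sigma_k\nu_J$ on $D\cap U_J$.

**Theorem 3.1** *Assume (A1)–(A3), and let $k\ge0$.*

*(i) The unique maximizer of $h$ over $R_k$ is $x^k=(0,H_k)$.*

*(ii) For $J\in\mathcal J$,*

$$P_J(R_k)=\{(y,h):\ y\in B,\ \gamma_J(y)\le1,\ -M\le h\le H_{k+1}-\sigma_k\nu_J(y)\}. \tag{4}$$

*(iii) If $\omega=1$, then $R_{k+1}$ results from $R_k$ by adding all cuts from the branchings on $J\in\mathcal J$.*

*(iv) If $\omega=0$, then $R_{k+1}$ results from $R_k$ by adding all violated facets of the sets (4). For each $J$, these are exactly the facets through the projection of $x^k$, and they imply the deepest cut.*

*Proof.* (i) We have $f_l(0)=H_l\ge H_k$ for $l\le k$, so $x^k\in R_k$. By (A1), or by the choice of $f_0$ if $k=0$, we have $f_k(y)<H_k$ for $y\neq0$.

(ii) On $D\cap U_J$, (2) and (A3) give $f_{l+1}\le H_{l+1}-\sigma_l\nu_J=f_l$. Hence the part of $R_k$ with $y\in U_J$ is described by

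$$y\in D\cap U_J,\qquad -M\le h\le H_{k+1}-\sigma_k\nu_J(y).$$

It is contained in the right-hand side of (4), which is convex. Conversely, let $y\in B$ satisfy $\gamma_J(y)\le1$, and take $Y$ from (A2). Averaging the points $(Y,-M)$ and the points $(Y,H_{k+1}-\sigma_k\nu_J(Y))$ gives the two ends of the segment of (4) above $y$.

(iii) Fix $J$, and let $x=(y,h)\in R_k$. We claim that $x$ satisfies all cuts from $J$ if and only if

$$h\le H_k-\sigma_k\nu_J(y)-\Delta_k\max\{1,\gamma_J(y)\}. \tag{5}$$

Suppose that (5) holds, and set $\theta:=1/\max\{1,\gamma_J(y)\}$. The point $x^k+\theta(x-x^k)$ has first component $\theta y\in B$, with $\gamma_J(\theta y)\le1$. Its height lies between $-M$ and $H_k-\sigma_k\nu_J(\theta y)-\Delta_k$. It therefore belongs to (4), and Lemma 2.1(i) applies.

Conversely, let $\ell\le\nu_J$ and $\ell'\le\gamma_J$ be linear forms. Both inequalities

$$h\le H_k-\sigma_k\ell(y)-\Delta_k,\qquad h\le H_k-\sigma_k\ell(y)-\Delta_k\ell'(y)$$

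are valid for (4). The first is a cut and the second is tight at $x^k$. By Lemma 2.1(ii), a point satisfying all cuts satisfies both, for all $\ell$ and $\ell'$. This gives (5). Imposing (5) for all $J$ amounts to $h\le f_{k+1}(y)$.

(iv) The set (4) is full-dimensional, lies in $\{h\le H_{k+1}\}$ and contains $x^*:=(0,H_{k+1})$. Thus $x^*$ is the projection of $x^k$, and $h\le H_{k+1}$ is the deepest cut.

The constraints $y\in B$, $\gamma_J(y)\le1$ and $h\ge-M$ hold strictly at $x^k$ and at $x^*$. The other facets of (4) are therefore those of the translated cone $\{h\le H_{k+1}-\sigma_k\nu_J(y)\}$. Each of them contains $x^*$ and is violated by $x^k$. Together they describe this cone, and the conclusion follows from (2). □

Since $D\cap V=\emptyset$, the program is infeasible, while $H_k$ has a finite limit. So the algorithm stalls for the branchings in $\mathcal J$. When $\omega=1$, the run is the same for any larger family whose additional cuts hold on $R_{k+1}$ in every round $k$.

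Infeasibility plays no essential role:

**Proposition 3.2** *In any of the situations just described, take $v\in V$ and an integer $L>M$. Introduce a continuous variable $z$, let $p$ be the point $(y,h,z)=(v,-L,1)$, and set*

$$\widehat R_k:=\operatorname{conv}\big((R_k\times\{0\})\cup\{p\}\big).$$

*The program of maximizing $h$ over the points of $\widehat R_0$ with $y\in V$ has value $-L$. The same algorithm, started from $\widehat R_0$, generates the sets $\widehat R_k$ and stalls.*

*Proof.* A point of $\widehat R_k$ other than $p$ has the form $(1-z)(x,0)+zp$, with $x\in R_k$ and $0\le z<1$. If its $y$-component lies in a face of $B$, so does that of $x$. Consequently $p$ is the only feasible point, and $P_J(\widehat R_k)$ is the pyramid with base $P_J(R_k)$ and apex $p$. The unique optimum over $\widehat R_k$ is $(x^k,0)$.

Every cut for $\widehat R_k$ holds at $p$, and its restriction to $z=0$ is a cut for $R_k$ from the same disjunction. In the exhaustive case it therefore holds on $\widehat R_{k+1}$. Conversely, every cut for $P_J(R_k)$ extends to a cut for the pyramid that is tight at $p$. The point $(1-z)(x,0)+zp$ satisfies this extension exactly when $x$ satisfies the original cut. This settles the exhaustive case.

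For the facet algorithm, it suffices to note that the violated facets of the pyramid are the extensions of the violated facets of its base. □

The fraction of the gap closed in the limit is $\sum_k\Delta_k/L$, which is arbitrarily small for large $L$.

## 4 Disjunctions on all variables but one

Let $n\ge2$, and fix constants as follows.

| | $a$ | $b$ | $\lambda$ | $e$ |
|---|---|---|---|---|
| $n=2$ | $2/3$ | $0$ | $2/3$ | $5/9$ |
| $n=3$ | $8/13$ | $1/5$ | $10/13$ | $115/169$ |
| $n\ge4$ | $2/3$ | $0$ | $5/6$ | $11/18$ |

In all cases $1/2<a\le\lambda<1$. Also, $e=1-a^2$ if $n=2$, and $e=(1+\lambda)(1-a)$ if $n\ge3$.

Set $D:=\{y\in B:\|y\|_1\le n-1+a\}$. Let $\mathcal J$ consist of the $n$ sets $J=\{1,\dots,n\}\setminus\{i\}$, which we index by the missing element $i$. Then $E_i:=D\cap U_J$ is the union of the edges of $B$ in direction $i$, shortened to $|y_i|\le a$. Such an edge is *uniform* if its $n-1$ fixed coordinates are equal, and *mixed* otherwise.

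For given $i$ and $y$, write

$$\overline m:=\max_{l\ne i}y_l,\qquad \underline m:=\min_{l\ne i}y_l,\qquad \mu:=\frac{\overline m-\underline m}2,\qquad w:=y_i-a\,\frac{\overline m+\underline m}2,$$

and define

$$\gamma_i(y):=\frac{|y_i|}a,\qquad \nu_i(y):=\max\big\{(2\lambda-ab)\mu+b|w|,\ (2\lambda-a)\mu+|w|\big\}. \tag{6}$$

The function $\nu_i$ is even, positively homogeneous and piecewise linear. It is also convex. Indeed, it is a maximum of expressions $A\mu\pm A'w$ with $A\ge aA'\ge0$, and in each of them $\overline m$ has a nonnegative coefficient and $\underline m$ a nonpositive one. Hence $\nu_i$ is a polyhedral seminorm.

The first expression in (6) exceeds the second by $(1-b)(a\mu-|w|)$. In particular, at a point of $E_i$ with $y_i=s$,

$$\nu_i=\begin{cases}a\mp s&\text{on the uniform edge with fixed coordinates }\pm1,\\ 2\lambda-b(a-|s|)&\text{on a mixed edge.}\end{cases} \tag{7}$$

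**Lemma 4.1** *These data satisfy (A1) and (A2).*

*Proof.* If $\nu_i(y)=0$, then $\mu=w=0$, so $y_i=ay_l$ for all $l\ne i$. If this holds for every $i$, then $y_i=a^2y_i$ and $y=0$. This is (A1).

Clearly $\gamma_i\le1$ on $E_i$. Let $y\in B$ with $|y_i|\le a$. Draw $\tau$ uniformly from $[-1,1]$, and for $l\ne i$ set $Y_l:=1$ if $\tau<y_l$ and $Y_l:=-1$ otherwise. Then $\mathbb EY_l=y_l$. These coordinates are all $+1$ with probability $(1+\underline m)/2$, all $-1$ with probability $(1-\overline m)/2$, and mixed with probability $\mu$. It remains to define $Y_i$ in these three events.

If $|w|\le a\mu$, give $Y_i$ the respective values $a$, $-a$ and $w/\mu$; the last is not needed if $\mu=0$. Then $\mathbb EY_i=y_i$, and (7) gives

$$\mathbb E\,\nu_i(Y)=(2\lambda-ab)\mu+b|w|=\nu_i(y).$$

If $w>a\mu$, then $w-a\mu=y_i-a\overline m>0$, so $\overline m<1$. Set $r:=2(y_i-a\overline m)/(1-\overline m)$, which lies in $[0,2a]$, and give $Y_i$ the respective values $a$, $-a+r$ and $a$. Again $\mathbb EY_i=y_i$, and

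$$\mathbb E\,\nu_i(Y)=(w-a\mu)+2\lambda\mu=\nu_i(y).$$

The case $w<-a\mu$ follows by changing $y$ to $-y$. □

The next identity is what makes the relaxation reproduce itself.

**Lemma 4.2** *For every $j$, we have $\ \max_{i\ne j}\nu_i=\lambda\nu_j+e\ge\nu_j\ $ on $E_j$.*

*Proof.* Let $y\in E_j$, $s:=y_j$ and $i\ne j$. If $y_i=1$, then $w-a\mu=1-a\overline m>0$, and (6) becomes

$$\nu_i(y)=1+(\lambda-a)\overline m-\lambda\underline m. \tag{8}$$

If $y_i=-1$, we apply (8) to $-y$.

*Uniform edges.* By symmetry, assume that the fixed coordinates equal $1$. If $n=2$, then $\overline m=\underline m=s$, and (8) equals $1-as=a(a-s)+1-a^2$. If $n\ge3$, then $\overline m=1$ and $\underline m=s$, and (8) equals $\lambda(a-s)+(1+\lambda)(1-a)$. In both cases this is $\lambda\nu_j(y)+e$.

*Mixed edges, $n\ge4$.* The value (8) is at most $1+2\lambda-a=2$. There are at least three fixed coordinates, so we can choose $i$ such that both signs occur among the remaining ones. The value $2$ is then attained. By (7), $\lambda\nu_j(y)+e=2\lambda^2+e=2$.

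*Mixed edges, $n=3$.* The two choices of $i$ give $1+\lambda\pm(\lambda-a)s$, whose maximum is $\frac{23}{13}+\frac2{13}|s|$. By (7),

$$\lambda\nu_j(y)+e=\tfrac{10}{13}\left(\tfrac{92}{65}+\tfrac15|s|\right)+\tfrac{115}{169}=\tfrac{23}{13}+\tfrac2{13}|s|.$$

Finally, (7) gives $\nu_j\le2\lambda$ on $E_j$. Hence $(1-\lambda)\nu_j\le2\lambda(1-\lambda)\le(1+\lambda)(1-a)=e$, where the last equality also holds for $n=2$ because $\lambda=a$. □

**Theorem 4.3** *Let $n\ge2$. For a sufficiently large integer $M$, consider the maximization of $h$ over*

$$R_0=\{(y,h):\ y\in D,\ -M\le h\le-\max_i\nu_i(y)\},\qquad y\in V.$$

*(i) The exhaustive algorithm stalls for every family that contains the $n$ branchings on $n-1$ variables and whose members each involve at most $n-1$ variables.*

*(ii) The facet algorithm stalls for the family of these $n$ branchings.*

*Proof.* Set $f_0:=-\max_i\nu_i$ and $\alpha:=\max\{1,\omega/a\}$, so that $1\le\alpha<2$. Define

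$$\sigma_k:=\lambda^{k+1},\qquad\Delta_0:=e,\qquad\Delta_{k+1}:=(\alpha-1)\Delta_k+e\sigma_k .$$

These sequences are positive and summable, with

$$\sum_{k\ge0}\Delta_k=\frac e{(1-\lambda)(2-\alpha)}. \tag{9}$$

We verify (A3). By Lemma 4.2, $f_0=-e-\lambda\nu_j=H_1-\sigma_0\nu_j$ on $E_j$. On the same set, $\gamma_j\le1$ and $\gamma_i=1/a$ for $i\ne j$. So (2) and Lemma 4.2 give

$$f_{k+1}=H_k-\sigma_k(\lambda\nu_j+e)-\alpha\Delta_k=H_{k+2}-\sigma_{k+1}\nu_j\quad\text{on }E_j .$$

Theorem 3.1 now applies, with $M$ large enough for both values of $\omega$. As noted in §2, the other disjunctions allowed in (i) supply no additional cuts. □

**Corollary 4.4** *On program (1), the exhaustive algorithm stalls for every family of two-term disjunctions that contains the branchings on $y_1$ and on $y_2$. In particular, it stalls for the family of all splits. The bound tends to $-10/3$.*

*Proof.* Program (1) is the case $n=2$ of Theorem 4.3, and (9) equals $10/3$. Here $\sigma_k\nu_i\le10/9$ on $B$, and $\Delta_k\le1$ by induction. Hence $f_k\ge-\frac{10}3-\frac{10}9-\frac12$ on $B$, and $M=5$ is admissible.

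Consider any two-term disjunction. If one term contains two opposite vertices of the square, it contains $y=0$, and there is no cut. Otherwise each term contains exactly one vertex of each opposite pair, so the two terms contain two opposite sides of the square. All their cuts are then cuts from one of the two branchings. □

**Remark 4.5** The valid inequality $|y_i|\le a$, followed by the branching on $y_i$, proves infeasibility. But $x^k$ never violates this inequality. It enters the relaxation only in combination with a cut, and (5) shows that its multiplier is at most $\Delta_k/a$. These multipliers are summable.

Note also that the finite algorithm of [2] solves (1) using only violated lift-and-project cuts. Adding more cuts can thus destroy convergence. □

## 5 Disjunctions with many terms

We now allow disjunctions with arbitrary terms, involving all the variables. The idea is to make $R_k$ almost flat on top, except very near the faces of $B$ of codimension $t$. A disjunction with few terms cannot avoid the flat part, so its cuts are redundant after those of the branchings.

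Let $t\ge3$ and $n=2t+1$. Denote by $s_m(y)$ the sum of the $m$ largest absolute values of the entries of $y$. Set

$$\rho:=\frac1{2n},\qquad\eta:=\frac1{4n^2},\qquad K:=\{y\in B:\ s_t(y)\le t-2\eta\}.$$

**Lemma 5.1** *If $T_1,\dots,T_N$ is a disjunction with $N\le2^{t-2}$, then*

$$\rho B\subset\operatorname{conv}\big(K\cap(T_1\cup\dots\cup T_N)\big).$$

*Proof.* Both sets are compact and convex. It is enough to find, for each $d\ne0$, a point $y\in K$ lying in some term and satisfying $d^\top y\ge\rho\|d\|_1$.

Call a term *thin* if the points of $V$ that it contains agree in at least $t$ coordinates; this includes terms containing no point of $V$. A thin term contains at most $2^{n-t}$ vertices. The terms cannot all be thin, so the thin ones together contain fewer than $2^{n-2}$ vertices.

On the other hand, at least $2^{n-2}$ vertices satisfy $d^\top v\ge\|d\|_\infty$. Indeed, give a largest entry of $d$ its own sign; at least half of the choices of the other signs then contribute a nonnegative amount. Hence some such $v$ lies in a term $T$ that is not thin.

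Let $I$ be the set of coordinates that are not constant on $T\cap V$. At most $t-1$ coordinates lie outside $I$. For each $i\in I$, choose $v^i\in T\cap V$ with $v^i_i=-v_i$, and put

$$y:=(1-|I|\eta)\,v+\eta\sum_{i\in I}v^i\ \in T .$$

Then $\|y-v\|_\infty\le2n\eta=\rho$, and $0<v_iy_i\le1-2\eta$ for $i\in I$. Any $t$ coordinates include one from $I$, so $y\in K$. Finally,

$$d^\top y\ge\|d\|_\infty-\rho\|d\|_1\ge\rho\|d\|_1. \qquad\square$$

**Theorem 5.2** *For each $t\ge3$ there is a bounded mixed 0-1 linear program with $2t+1$ binary variables, one continuous variable and $2^{O(t)}$ constraints, with the following property. Let $\mathcal F$ contain all branchings on $t$ variables, and let each member of $\mathcal F$ either involve at most $t$ variables or have at most $2^{t-2}$ terms. Then the exhaustive algorithm for $\mathcal F$ stalls.*

*Proof.* Define

$$\xi:=\frac{\rho\eta}t,\qquad\lambda:=\xi+\frac\eta{t-\eta},\qquad\beta:=\xi\lambda(t-\eta).$$

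Then $0<\lambda<1$, $\xi\le\rho\lambda$ and $0<\beta\le\eta$. Write $\tilde s_m:=(1-\beta)s_m+\beta s_{m+1}$. This is a polyhedral norm, equal to $s_m$ plus $\beta$ times the next largest absolute value.

Let $\mathcal J$ consist of all sets of $t$ indices. With $J^c$ denoting the complement of $J$, set

$$D:=\{y\in B:\ \tilde s_{2t}(y)\le2t-\eta\},\qquad\gamma_J(y):=\frac{\tilde s_t(y_{J^c})}{t-\eta},\qquad\nu_J(y):=\|y_{J^c}\|_\infty .$$

Take $\omega=1$, $\Delta_k:=\lambda^k$ and $\sigma_k:=\xi\lambda^k$. The maximum in (2) is attained when $J^c$ indexes the $t+1$ largest absolute values of $y$. Therefore

$$f_k(y)=H_k-\lambda^{k-1}\left(\xi\|y\|_\infty+\max\left\{0,\ \frac{\tilde s_t(y)}{t-\eta}-1\right\}\right) \tag{10}$$

for $k\ge1$. We define $f_0$ by the same formula. Expanding the norms describes $R_0$ by $2^{O(t)}$ linear inequalities.

Assumption (A1) is clear. For $y\in U_J$ we have $\tilde s_{2t}(y)=t+\tilde s_t(y_{J^c})$, so $D\cap U_J=\{y\in U_J:\gamma_J(y)\le1\}$. To obtain (A2), round the coordinates in $J$ randomly to $\pm1$, preserving their means, and leave the others unchanged.

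For $y\in U_J$ we also have $\|y\|_\infty=1$ and $\tilde s_t(y)=t+\beta\nu_J(y)$. The expression in parentheses in (10) is then

$$\xi+\frac{\eta+\beta\nu_J(y)}{t-\eta}=\lambda+\xi\lambda\,\nu_J(y),$$

which gives (A3). By Theorem 3.1, the cuts from the branchings turn $R_k$ into $R_{k+1}$. Other disjunctions involving at most $t$ variables add nothing.

Now let $\mathcal D$ have at most $2^{t-2}$ terms. For $y\in K$, the bound $\beta\le\eta$ gives $\tilde s_t(y)\le t-\eta$ and $\tilde s_{2t}(y)\le2t-\eta$. Hence $y\in D$, and for $l\le k$,

$$f_l(y)\ge H_l-\xi\lambda^{l-1}\ge H_l-\rho\Delta_l\ge H_k-\rho\Delta_k .$$

Thus $R_k$ contains $K\times[-M,H_k-\rho\Delta_k]$, and Lemma 5.1 yields

$$\rho B\times[-M,\ H_k-\rho\Delta_k]\subset P_{\mathcal D}(R_k). \tag{11}$$

Any $x=(y,h)\in R_{k+1}$ has $h\le H_k-\Delta_k$, so $x^k+\rho(x-x^k)$ belongs to the left-hand side of (11). By Lemma 2.1(i), $x$ satisfies every cut from $\mathcal D$, if there is any. The run is therefore the sequence (3) for every admissible $\mathcal F$. □

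**Remark 5.3** The family in Theorem 5.2 may include all splits, all $(t-2)$-branch splits, and the leaves of every branching tree with at most $2^{t-2}$ leaves, whatever splits are used at its nodes.

Here too, two convexifications solve the program. The set $P_J(R_0)$ satisfies $\gamma_J\le1$, whereas $\gamma_J>1$ on $U_{J'}$ for every set $J'\subset J^c$ of $t$ indices. □

## 6 Depth and random perturbations

In the examples above, the binary variables stay as fractional as possible while the depth of the available cuts tends to zero. We now show that perturbing the objective prevents this.

We return to ordinary coordinates and allow more general programs. Let $R_0\subset\mathbb R^d$ be compact and convex, and let $S$ be the set of its points with $x_1,\dots,x_n$ integer. Assume that $0\le x_j\le W_j$ on $R_0$ for $j\le n$, where the $W_j$ are positive integers. Norms and distances are Euclidean, and the distance to the empty set is $+\infty$. Put

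$$W:=\sum_{j\le n}W_j,\qquad C:=2W\big(\|c\|+\sqrt n+1\big).$$

For $\bar x_j\notin\mathbb Z$, set

$$P_j(R,\bar x):=\operatorname{conv}\{x\in R:\ x_j\le\lfloor\bar x_j\rfloor\text{ or }x_j\ge\lceil\bar x_j\rceil\}.$$

The distance from $\bar x$ to this set is the depth of the deepest cut [8, Proposition 7.2]. An *$\varepsilon$-tilt* is a random vector uniformly distributed on $[-\varepsilon,\varepsilon]^n\times\{0\}^{d-n}$.

The next result adapts the isolation argument of [14]; see also [3]. Its bound does not depend on the description of $R$, and hence not on the cuts already added.

**Lemma 6.1** *Let $R\subset R_0$ be nonempty, compact and convex, and let $g$ be an $\varepsilon$-tilt with $0<\varepsilon\le1$. With probability at least $1/2$, every maximizer $\bar x$ of $(c+g)^\top x$ over $R$ satisfies*

$$\operatorname{dist}\big(\bar x,P_j(R,\bar x)\big)\ge\frac\varepsilon C\operatorname{dist}(\bar x_j,\mathbb Z)\qquad\text{for all }j\le n\text{ with }\bar x_j\notin\mathbb Z .$$

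*Proof.* Set $\delta:=\varepsilon/(2W)$ and

$$\psi_j(s):=\max\{(c+g)^\top x:\ x\in R,\ x_j=s\}.$$

This function is concave, with value $-\infty$ where the slice is empty. Call $g$ *bad* if, for some $j\le n$ and some integer $m$, the values $\psi_j(m)$ and $\psi_j(m+1)$ are finite and differ by less than $\delta$.

When the other coordinates of $g$ are fixed, $\psi_j(m+1)-\psi_j(m)$ equals $g_j$ plus a constant. Each pair $(j,m)$ therefore makes $g$ bad with probability at most $\delta/\varepsilon$. There are at most $W$ relevant pairs, so $g$ is bad with probability at most $1/2$.

Suppose that $g$ is not bad. Let $\bar v:=(c+g)^\top\bar x$, and let $m<\bar x_j<m+1$ with $m$ integer. Both $\psi_j(m)$ and $\psi_j(m+1)$ are at most $\bar v$, so one of them is at most $\bar v-\delta$. The two cases are symmetric; say $\psi_j(m+1)\le\bar v-\delta$. Since $\psi_j(\bar x_j)=\bar v$, concavity gives

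$$\psi_j(s)\le\bar v-\delta\,\frac{s-\bar x_j}{m+1-\bar x_j}\le\bar v-\delta(s-m)\qquad\text{for }s\ge m+1 .$$

Thus the inequality

$$(c+g)^\top x+\delta(x_j-m)\le\bar v$$

holds on $R\cap\{x_j\ge m+1\}$. It plainly holds on $R\cap\{x_j\le m\}$ as well. It is violated at $\bar x$ by $\delta(\bar x_j-m)$, and its normal has norm at most $\|c\|+\sqrt n+1$. The bound follows. □

Fix $\kappa\in(0,1]$ and a nonincreasing sequence $\varepsilon_k\in(0,1]$ such that

$$\varepsilon_k\to0,\qquad k\,\varepsilon_k^{\,d}\to+\infty. \tag{12}$$

For instance, one may take $\varepsilon_k=(k+1)^{-1/(2d)}$. As long as $R_k\ne\emptyset$, the *tilted algorithm* proceeds as follows.

(i) Draw an $\varepsilon_k$-tilt $g^k$, independently of the past, and let $x^k$ maximize $(c+g^k)^\top x$ over $R_k$.

(ii) If $x^k\in S$, set $R_{k+1}:=R_k$. Otherwise, let $j\le n$ maximize $\operatorname{dist}(x^k_j,\mathbb Z)$, and choose a compact convex set $R_{k+1}$ with $S\subset R_{k+1}\subset R_k$ and

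$$\operatorname{dist}(x^k,R_{k+1})\ge\kappa\operatorname{dist}\big(x^k,P_j(R_k,x^k)\big). \tag{13}$$

All choices are assumed measurable. Adding the deepest cut for $x_j$ gives (13) with $\kappa=1$, whatever other valid inequalities accompany it.

**Theorem 6.2** *Under (12) and (13), the following holds almost surely. If $S=\emptyset$, some $R_k$ is empty. If $S\ne\emptyset$, the bounds $v_k:=\max_{R_k}c^\top x$ tend to $\max_Sc^\top x$, and a subsequence of $(x^k)$ tends to an optimal solution.*

*Proof.* Call round $k$ *good* if $g^k$ is not bad for $R_k$, in the sense of the preceding proof. Rounds after a stop count as good. Given the past, each round is good with probability at least $1/2$. So, almost surely, at least $m/3$ of the first $m$ rounds are good for all large $m$; see the Appendix. Fix such a run, and suppose that no $R_k$ is empty.

Let $\varphi_k:=\max_{j\le n}\operatorname{dist}(x_j^k,\mathbb Z)$. We claim that $\liminf\varphi_k=0$. Otherwise $\varphi_k\ge\varphi>0$ for all $k\ge k_0$. If round $k$ is good and $k_0\le k<l\le m$, then $x^l\in R_{k+1}$, and Lemma 6.1 with (13) gives

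$$\|x^l-x^k\|\ge\kappa\varphi\,\varepsilon_m/C .$$

As in Kelley's convergence proof [13], this conflicts with compactness. By the packing bound in the Appendix, the number of good rounds between $k_0$ and $m$ is $O(\varepsilon_m^{-d})$. This is $o(m)$ by (12), a contradiction.

A subsequence of $(x^k)$ therefore tends to a point $x^\infty\in S$. In particular $S\ne\emptyset$, which proves the first assertion. Moreover, the optimality of $x^k$ gives

$$\max_S c^\top x\le v_k\le c^\top x^k+\varepsilon_kW .$$

The sequence $(v_k)$ is nonincreasing. Passing to the limit along the subsequence, we obtain $\lim v_k=c^\top x^\infty=\max_Sc^\top x$. □

**Remark 6.3** The cuts obtained in [8] from a reference point also satisfy (13), if this point $x^\circ$ is the centre of a ball of radius $r>0$ contained in $\operatorname{conv}(S)$. Such a cut supports the hull at the first point $x^*$ where the segment from $x^k$ to $x^\circ$ meets it. Its unit normal $u$ satisfies $u^\top(x^*-x^\circ)\ge r$. By collinearity,

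$$u^\top(x^k-x^*)\ge\frac r{\operatorname{diam}R_0}\,\|x^k-x^*\|,$$

so one may take $\kappa=r/\operatorname{diam}R_0$. □

## 7 Conclusion

With a fixed objective, the strength of each round of cuts does not guarantee convergence. The examples of §4 and §5 defeat the whole reverse polar, taken simultaneously over large families of disjunctions. With a fresh and slowly vanishing perturbation in each round, the depth criterion of [8] is sufficient, even with a single cut from a single variable.

Several questions remain open.

– Our examples have exact symmetries and a continuous variable in the objective. We do not know whether the exhaustive algorithm can stall for an open set of objectives, or whether a single random perturbation at the start ensures convergence.

– Stalling for one family does not imply stalling for a smaller one. Theorem 5.2 includes all disjunctions with $N=2^{t-2}$ terms, but also branchings with $4N$ terms. For the family consisting of exactly the disjunctions with at most $N$ terms, we have proved stalling only for $N=2$.

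– For feasible programs, Theorem 6.2 gives convergence only in the limit, and the packing bound in its proof is exponential in the dimension. It would be useful to know when the tilted algorithm terminates finitely.

## Appendix: two standard estimates

**Packing.** Suppose that a set in $\mathbb R^d$ has diameter at most $\Lambda$, and that its points are at mutual distances at least $r>0$. The open balls of radius $r/2$ around them are disjoint and lie in one ball of radius $\Lambda+r/2$. Comparing volumes shows that there are at most $(1+2\Lambda/r)^d$ points.

**Frequency of good rounds.** Suppose that each event in a sequence has conditional probability at least $1/2$, given the past. By Azuma's inequality, the probability that fewer than $m/3$ of the first $m$ events occur is at most $\exp(-m/72)$. By the Borel–Cantelli lemma, this almost surely happens for only finitely many $m$.

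## References

[1] E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.

[2] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Mathematical Programming*, 58:295–324, 1993.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[4] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

[5] F. Cadoux. Computing deep facet-defining disjunctive cuts for mixed-integer programming. *Mathematical Programming*, 122:197–223, 2010.

[6] M. Conforti and L.A. Wolsey. "Facet" separation with one linear program. *Mathematical Programming*, 178:361–380, 2019.

[7] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

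[8] G. Cornuéjols and C. Lemaréchal. A convex-analysis perspective on disjunctive cuts. Research Report 5317, INRIA, 2004.

[9] S. Dash, N.B. Dobbs, O. Günlük, T.J. Nowicki, and G.M. Świrszcz. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming*, 145:483–508, 2014.

[10] S. Dash and O. Günlük. On $t$-branch split cuts for mixed-integer programs. *Mathematical Programming*, 141:591–599, 2013.

[11] A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming*, 135:397–412, 2012.

[12] R.G. Jeroslow. A cutting-plane game for facial disjunctive programs. *SIAM Journal on Control and Optimization*, 18:264–281, 1980.

[13] J.E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 8:703–712, 1960.

[14] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

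[15] J.H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.

[16] A. Zanette, M. Fischetti, and E. Balas. Lexicography and degeneracy: can a pure cutting plane algorithm work? *Mathematical Programming*, 130:153–176, 2011.
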